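# Sharp Error Bounds for Reshuffling-Based Distributed Nash Equilibrium Seeking without Joint Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. recently proved that distributed Nash equilibrium seeking with random reshuffling reaches an $O(\alpha^2)$ mean-square neighborhood of the equilibrium. Their standing assumptions make each gradient Lipschitz in the player's own action, and their analysis adds joint Lipschitz continuity. We determine the exact worst-case error of their algorithm when this addition is removed or weakened. The standing assumptions are imposed on a neighborhood of the feasible set, and the network, consensus stepsize and sample size are fixed. The lower bounds need at least four players and epochs that are long relative to the mixing time of the network.

Under the standing assumptions alone, independent player-wise reshuffling has error $\Theta(\alpha^{3/2})$, whereas common, fixed and cyclic orders have error $\Theta(\alpha)$. If the gradients are $\nu$-Hölder in the other players' actions, $1/2\le\nu<1$, the player-wise error is $\Theta(\alpha^{2\nu(1+\nu)})$ for $\nu<(\sqrt5-1)/2$ and $\Theta(\alpha^2\log^2(1/\alpha))$ otherwise. No ordering rule that is independent of the costs improves these orders. We also obtain the optimal rates among small nonincreasing stepsizes, including $K^{-3/2}$ after $K$ epochs under the standing assumptions.

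## 1 Introduction

In a networked game, a player often observes only its neighbors and must estimate the remaining actions by communication. Nash equilibrium (NE) seeking under such partial-decision information has been treated by consensus estimation [2], operator splitting [3] and stochastic approximation [4]. The usual analysis converts estimation errors into gradient errors through Lipschitz continuity in the whole action profile.

Random reshuffling (RR) processes the components of a finite sum once per epoch, in a fresh random order. With Lipschitz components, its mean-square error is $O(\alpha^2)$ for strongly convex minimization [5] and for strongly monotone problems [6], [7]. Lower bounds for smooth minimization appear in [8], [9], and [10] extends them to arbitrary orders. Li [11] treated Hölder Hessians and showed that an epoch-end proximal step forces an error of order $K^{-2}$. All these results assume Lipschitz component gradients. According to the survey [12], lower bounds for varying stepsizes are unavailable in most settings.

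Hu et al. [1] brought RR to NE seeking under partial-decision information. Each player reshuffles independently and projects at the end of each epoch. They proved an $O(\alpha^2)$ bound and proposed permutation-dependent bounds as future work.

Two features of [1] motivate this paper. First, its proof applies to every order, so it gives no reason to prefer independent reshuffling to the common, fixed and cyclic orders in its experiments. Second, its Assumption 2 requires a player's gradient to be Lipschitz only in that player's action. Joint Lipschitz continuity enters later, as a hypothesis of its Lemma 1. This is a real restriction. For $1/2<\nu<1$, the convex cost $(x_i^4+x_j^2)^{(2\nu+1)/4}$ satisfies Assumption 2, but its $x_i$-derivative is no better than $\nu$-Hölder in $x_j$.

We show that without the extra hypothesis, the ordering rule determines the exponent of the error. Our contributions are the following.

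(1) We prove an $O(\alpha^{3/2})$ bound for player-wise RR under the standing assumptions of [1], imposed near the feasible set. The bound becomes $O(\alpha^2\log^2(1/\alpha))$ once the Hölder exponent in the other players' actions reaches $(\sqrt5-1)/2$.

(2) We prove matching lower bounds for every ordering rule that is independent of the costs. They hold on every connected graph with at least four players, for all sufficiently large sample sizes. In this setting player-wise RR has the optimal order in $\alpha$. Common, fixed and cyclic orders are polynomially worse.

(3) In the same setting, we find the optimal rate among small nonincreasing stepsize sequences. Stepsizes proportional to $1/k$ attain it.

Several ingredients have precedents. Comparing an epoch with a path whose gradients are frozen is standard in RR analysis; see [11]. Lemma 1(a) is a Landau-type interpolation. Lemma 1(b) is a form of the classical log-Lipschitz estimate for vector fields with bounded symmetric gradient [13], and Game III uses the standard example for that estimate. Iterates that record previously used samples appear in the lower bounds of [14], and random relabeling is Yao's averaging argument. The new mechanism is a round trip: a player's past samples return to it through the actions of other players, and each leg applies the Hölder modulus once.

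**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $P_\Omega$ for projection, $\mathbf 1$ for the all-one vector and $\mathbb I[\cdot]$ for an indicator. The residue of $n$ modulo $m$ is $\langle n\rangle\in\{0,\dots,m-1\}$. The positive constants $C,c,\bar\alpha$ may change between occurrences. They depend only on $\nu$, $m$, the graph, the consensus stepsize and the constants in the assumptions.

## 2 Problem Formulation

### 2.1 Noncooperative Game and Regularity Classes

Player $i\in[N]$ minimizes $\frac1m\sum_{u=1}^m f_i(x;u)$ over $x_i\in\Omega_i\subset\mathbb R$. Put
$$g_i(x;u)=\partial_{x_i}f_i(x;u),\qquad F_i(x)=\frac1m\sum_{u=1}^m g_i(x;u).$$
The algorithm evaluates gradients outside $\Omega=\prod_i\Omega_i$. We therefore state the standing assumptions of [1] on the box $\Omega_R=\prod_i(\Omega_i+[-R,R])$, where $R>0$.

**Assumption 1.** Each $\Omega_i$ is a nonempty compact interval, and $\operatorname{diam}\Omega\le D$.

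**Assumption 2.** On $\Omega_R$, each $f_i(\cdot\,;u)$ is continuously differentiable and convex in $x_i$, and $g_i(\cdot\,;u)$ is $L$-Lipschitz in $x_i$. We let $M$ bound all the full gradients $\|\nabla f_i(\cdot\,;u)\|$ on this compact set.

**Assumption 3.** The map $F$ is $\mu$-strongly monotone on $\Omega_R$.

The game then has a unique NE $x_\star$, and $x_\star=P_\Omega[x_\star-tF(x_\star)]$ for all $t>0$.

For $1/2\le\nu<1$, let $\mathcal C_\nu$ be the class of games that satisfy Assumptions 1–3 and
$$|g_i(x;u)-g_i(x';u)|\le\Lambda\|x-x'\|^\nu\quad\text{for all }x,x'\in\Omega_R\text{ with }x_i=x_i'.\tag{1}$$
Lemma 1 shows that (1) is automatic for $\nu=1/2$. Our upper bounds hold for all values of the class constants. Our lower bounds use $D=2\sqrt N$, $R=1$, $L=2$, $\mu=1/2$, and values of $M,\Lambda$ that are independent of the stepsizes and the ordering rule.

### 2.2 Ordering Rules

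In epoch $k$, player $i$ uses a permutation $(\pi^i_{k,0},\dots,\pi^i_{k,m-1})$ of $[m]$. An *oblivious rule* is any joint law of all these permutations that does not depend on the costs. Arbitrary dependence across players and epochs is allowed. The four permutation rules compared in [1] are oblivious:

- *Player-wise RR* draws all permutations independently and uniformly.
- *Common RR* draws one fresh permutation per epoch for all players.
- *Fixed RR* draws uniform permutations once, shared or independent, and reuses them.
- The *cyclic* rule always uses $1,\dots,m$.

## 3 Sharp Error Bounds under Partial-Decision Information

### 3.1 Communication Graph and Dynamics

Let $L_{\mathcal G}$ be the Laplacian of a graph with weights $a_{ij}\ge0$, and set $H_j=L_{\mathcal G}+\operatorname{diag}(a_{1j},\dots,a_{Nj})$.

**Assumption 4.** The graph is undirected and connected, with symmetric weights. The consensus stepsize $w>0$ is fixed, and $q:=\max_j\|I-wH_j\|<1$.

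Player $i$ holds an estimate $y_i=(y_{ij})_j$ of the action profile. Write $y^{(j)}=(y_{ij})_i$ for the vector of all estimates of $x_j$. Algorithm 1 of [1] starts epoch $k$ from $x_k^0=x_k$, $y_k^0=y_k$ and performs, for $\ell=0,\dots,m-1$,
$$
\begin{aligned}
x_{i,k}^{\ell+1}&=x_{i,k}^\ell-\alpha_k\,g_i(y_{i,k}^\ell;\pi^i_{k,\ell}),\\
y_k^{(j),\ell+1}&=y_k^{(j),\ell}-wH_j\big(y_k^{(j),\ell}-x_{j,k}^\ell\mathbf 1\big).
\end{aligned}\tag{2}
$$
It then sets $x_{k+1}=P_\Omega[x_k^m]$ and $y_{k+1}=y_k^m$.

For $t=km+\ell$ with $0\le\ell<m$, write $x^t=x_k^\ell$, $y^t=y_k^\ell$ and $\bar y^t=y^t-\mathbf 1\otimes x^t$. Throughout, $x_0\in\Omega$, $\|\bar y^0\|\le R/4$, and the stepsizes are deterministic.

### 3.2 Regularity Implied by the Standing Assumptions

The components and their average inherit different moduli of continuity.

**Lemma 1.** *Under Assumptions 1–3:*

*(a) Condition (1) holds with $\nu=1/2$ and a constant $\Lambda$ depending only on $N,D,R,L,M$.*

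*(b) For distinct $x,x'\in\Omega_{R/2}$,*
$$\|F(x)-F(x')\|\le C\|x-x'\|\log\big(e+\|x-x'\|^{-1}\big).$$

*Proof.* See Appendix A. ∎

The next lemma is a variant of [1, Lemma 1] that uses only boundedness of the gradients.

**Lemma 2.** *Suppose that Assumptions 1–4 hold and that all $\alpha_k\le\bar\alpha$. For every choice of permutations, all actions and estimates stay in $\Omega_{R/2}$, and*
$$\|x_k^\ell-x_k\|\le C\alpha_k,\qquad \|\bar y^t\|\le q^t\|\bar y^0\|+C\sum_{s<t}q^{t-1-s}\alpha_{\lfloor s/m\rfloor}.$$

*Proof.* See Appendix A. ∎

### 3.3 Constant-Stepsize Error

Let $\nu_\star=(\sqrt5-1)/2$, the positive root of $\nu(1+\nu)=1$, and define
$$\rho_\nu(\alpha)=\begin{cases}\alpha^{\nu(1+\nu)},&1/2\le\nu<\nu_\star,\\ \alpha\log(1/\alpha),&\nu_\star\le\nu<1.\end{cases}$$
On $(0,1/e]$, the function $\rho_\nu$ increases and $\rho_\nu(\alpha)/\alpha$ decreases.

**Theorem 1.** *Let the game belong to $\mathcal C_\nu$, let Assumption 4 hold, and let $\alpha_k\equiv\alpha\le\bar\alpha$. Put $k_\alpha=\lceil\log(1/\alpha)/\log(1/q)\rceil$. For $K\ge k_\alpha$, player-wise RR satisfies*
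$$\mathbb E\|x_K-x_\star\|^2\le D^2(1-m\mu\alpha)^{K-k_\alpha}+C\rho_\nu(\alpha)^2.$$
*Every sequence of permutations satisfies this bound with $\alpha^{2\nu}$ in place of $\rho_\nu(\alpha)^2$.*

*Proof.* See Appendix B. ∎

For the lower bounds, information must complete a round trip within one epoch. Let $T$ be the least positive integer with
$$\frac{2\sqrt N\,q^{T-1}}{1-q}\le\frac1{10m}.$$

**Assumption 5.** $N\ge4$ and $m\ge10T$.

For a fixed graph and consensus stepsize, $T=O(\log m)$. The second condition therefore holds for all large $m$.

**Theorem 2.** *Suppose that Assumptions 4 and 5 hold and $1/2\le\nu<1$. There are $c,\bar\alpha>0$ such that the following holds for every oblivious rule and every constant stepsize $\alpha\le\bar\alpha$, with $x_0=x_\star$ and $\bar y^0=0$.*

*(a) Some game in $\mathcal C_\nu$ has*
$$\limsup_{K\to\infty}\mathbb E\|x_K-x_\star\|^2\ge c\,\rho_\nu(\alpha)^2.$$
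*For $\nu>1/2$ and player-wise RR, one game satisfies this for a whole sequence of stepsizes tending to zero.*

*(b) Let $P$ be the probability that players 1 and 2 use the same permutation in every epoch. Some game in $\mathcal C_\nu$ has*
$$\limsup_{K\to\infty}\mathbb E\|x_K-x_\star\|^2\ge cP\alpha^{2\nu}.$$

*Proof.* See Appendix E. ∎

We have $P=1$ for common RR and the cyclic rule, and $P\ge1/m!$ for fixed RR. Under Assumptions 4 and 5, the worst-case limiting mean-square errors are therefore as follows.

| Regularity in the other actions | Player-wise RR (optimal among oblivious rules) | Common, fixed, cyclic |
|---|---|---|
| Assumptions 1–3 only | $\Theta(\alpha^{3/2})$ | $\Theta(\alpha)$ |
| $1/2<\nu<\nu_\star$ | $\Theta(\alpha^{2\nu(1+\nu)})$ | $\Theta(\alpha^{2\nu})$ |
| $\nu_\star\le\nu<1$ | $\Theta(\alpha^2\log^2(1/\alpha))$ | $\Theta(\alpha^{2\nu})$ |

**Remark 1.** These results do not contradict [1, Theorem 1], which assumes joint Lipschitz continuity. They show that its $O(\alpha^2)$ conclusion fails if that hypothesis is replaced by Hölder continuity with any exponent below one.

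### 3.4 Diminishing-Stepsize Rates

**Theorem 3.** *Suppose that Assumption 4 holds and $1/2\le\nu<1$.*

*(a) Let $\alpha_k=\kappa/(k+k_0)$ with $\kappa\ge3/(m\mu)$, $k_0\ge1$ and $\alpha_0\le\bar\alpha$. Uniformly over $\mathcal C_\nu$, player-wise RR satisfies*
$$\mathbb E\|x_K-x_\star\|^2=O\big(\rho_\nu(1/K)^2\big).$$

*(b) Suppose that Assumption 5 also holds. Fix any oblivious rule and any nonincreasing sequence $\alpha_k\in(0,\bar\alpha]$. There are $c'>0$ and infinitely many $K$ for which some game in $\mathcal C_\nu$ and some initial point with $\bar y^0=0$ give*
$$\mathbb E\|x_K-x_\star\|^2\ge c'\rho_\nu(1/K)^2.$$
*The constant $c'$ may depend on the stepsize sequence. If $\nu>1/2$, one game and one initial point serve for all these $K$.*

*Proof.* See Appendices B and E. ∎

Under Assumptions 1–5, the optimal worst-case rate is thus $K^{-3/2}$.

## 4 Worst-Case Games

Assumptions 4 and 5 hold throughout this section.

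### 4.1 Reading the Inner Step from an Estimate

Start from $x_0=0$, $y_0=0$, and set $x^t=0$ for $t<0$. Unrolling (2) gives
$$y_{ij}^t=\sum_{s\ge1}h_{ij}(s)\,x_j^{t-s},\qquad h_{ij}(s)=\big[(I-wH_j)^{s-1}wH_j\mathbf 1\big]_i.\tag{3}$$
Summing the geometric series and using $\|wH_j\|\le2$ gives
$$\sum_{s\ge1}h_{ij}(s)=1,\qquad |h_{ij}(s)|\le2\sqrt Nq^{s-1},\qquad\sum_{s\ge T}|h_{ij}(s)|\le\frac1{10m}\le\frac1{100}.\tag{4}$$

A player held at a constraint drifts during each epoch and is then projected back. The response of the estimates to this sawtooth is
$$c_{ij}(\ell)=\sum_{s\ge1}h_{ij}(s)\langle\ell-s\rangle,\qquad\text{with}\qquad\sum_{\ell=0}^{m-1}c_{ij}(\ell)=\frac{m(m-1)}2.\tag{5}$$
For $T\le\ell<m$, (4) gives
$$c_{ij}(\ell)-c_{ij}(\ell-1)=1-m\sum_{s\equiv\ell\ (\mathrm{mod}\ m)}h_{ij}(s)\ge\frac9{10}.$$

Player 4 will serve as a clock. Call $\ell\in\{T,\dots,m-1\}$ *readable* if, for each $i\in\{1,2,3\}$, the value $c_{i4}(\ell)$ differs from $0$ and from $c_{i4}(\ell')$ for all other $\ell'\in\{0,\dots,m-1\}$.

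Each of the numbers $0,c_{i4}(0),\dots,c_{i4}(T-1)$ is attained by at most one $\ell\ge T$. Hence at most $3(T+1)$ steps $\ell\ge T$ are unreadable. A greedy choice gives readable steps $p,p',r$ with
$$p\ge T,\qquad p'\ge p+T,\qquad p'+T\le r\le6T+3<m.$$
Let $3\delta>0$ be the smallest of the gaps in the definition of readability for these three steps.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le4$. Set $\zeta(t)=\chi(t/24)$. For a scale $a>0$, define the gate
$$\Gamma^a_{i,\ell}(x)=\chi\Big(\frac{x_4/a+c_{i4}(\ell)}{\delta}\Big),\qquad \ell\in\{p,p',r\}.$$
When the stepsize is close to $a$, this gate will open for player $i$ exactly at step $\ell$.

### 4.2 The Three Games

In all three games, $\Omega_j=[0,1]$ for $j\in\{2,3,4\}$ and $\Omega_i=[-1,1]$ otherwise. Unless specified below, $g_j=x_j+1$ for $j\in\{2,3,4\}$ and $g_i=x_i$ otherwise. The costs are
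$$f_i(x;u)=\int_0^{x_i}g_i(s,x_{-i};u)\,ds.$$
We use two sets of coefficients, each summing to zero over $u$:
$$\sigma_u=\mathbb I[u=1]-\frac1m,\qquad \omega_u=\mathbb I[u=1]-\mathbb I[u=2].$$
A small constant $\varepsilon>0$ is fixed in Appendix D. Each game has a target error $\eta=\eta(a)$.

**Game I** ($\nu<\nu_\star$, $\eta=a^{\nu(1+\nu)}$). Let $\varphi_2(t)=\cos\pi t$ and $\varphi_3(t)=\sin\pi t$. For $j=2,3$, define
$$
\begin{aligned}
\Psi_j^a(x)&=a^\nu\zeta\Big(\frac{x_j}{a^\nu}\Big)\Big\{\Gamma^a_{j,p}(x)\Big[\varphi_j\Big(\frac{x_1}a+\frac{c_{j1}(p)}m\Big)+5\Big]+\Gamma^a_{j,p'}(x)\Big[\varphi_j\Big(\frac{x_1}a+\frac{c_{j1}(p')}m\Big)-5\Big]\Big\},\\
z_j(x)&=\frac1{a^{1+\nu}}\Big(x_j-\frac{c_{1j}(r)}{c_{14}(r)}\,x_4\Big),\\
\Phi^a(x)&=\eta\,\zeta(x_1/\eta)\,\Gamma^a_{1,r}(x)\,\chi\big(\|(z_2(x),z_3(x))-(10,10)\|-2\big).
\end{aligned}
$$
Let $\mathcal A\subset(0,\varepsilon]$ consist of a single scale. If $\nu>1/2$, it may instead be an infinite sequence whose consecutive ratios are at most $\varepsilon$. Set
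$$g_1(x;u)=x_1+\sigma_u\Big(\sum_{a\in\mathcal A}\Phi^a(x)-1\Big),\qquad g_j(x;u)=x_j+1-\omega_u\sum_{a\in\mathcal A}\Psi_j^a(x)\quad(j=2,3).$$

The game works as follows. Component 1 of player 1 moves $x_1$ by about $a$. Players 2 and 3 record this move in displacements of size $a^{1+\nu}$. Using both sine and cosine makes the move detectable wherever $x_1$ lies. At step $r$, player 1 reads the record and receives a force of size $\eta$. The record can be present only if component 1 has already been used, so the force always has the same sign.

**Game II** ($\eta=a^\nu$, one scale $a\le\varepsilon$). Set $g_2(x;u)=x_2+1+\mathbb I[u=1]$ and
$$g_1(x;u)=x_1+\sigma_u\,\eta\,\zeta(x_1/\eta)\,\Gamma^a_{1,r}(x)\,\chi\big(2(x_2/a+c_{12}(r)+1)\big).$$
When the two players share an order, $x_2$ already reveals which components player 1 has used, so one leg suffices.

**Game III** ($\eta=a\log(1/a)$). This game does not depend on $a$, and its components are identical. With $\xi=(x_1,x_2)$, set
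$$g_1=x_1+x_2\log\frac1{\|\xi\|},\qquad g_2=x_2+1-x_1\log\frac1{\|\xi\|},$$
extended continuously to $\xi=0$.

**Lemma 3.** *For all sufficiently small $\varepsilon$, the three games belong to $\mathcal C_\nu$, with class constants independent of $\varepsilon$ and of the scales. Each has $x_\star=0$.*

*Proof.* See Appendix C. ∎

For $0<\gamma\le1$ and $n=\lceil\gamma/a\rceil$, an *$(a,\gamma)$-block* is a run of epochs $k_1,\dots,k_1+2n-1$ whose stepsizes are nonincreasing and lie in $[a,(1+\varepsilon)a]$. A *relabeling* of a game permutes the component labels of each player.

**Lemma 4.** *There are $\varepsilon,c,\bar\alpha>0$ and thresholds $a_\gamma\in(0,\varepsilon]$ with the following property. Run an oblivious rule on one of the three games from $x_0=0$, $y_0=0$, with all $\alpha_k\le\bar\alpha$. Suppose that the stepsizes contain an $(a,\gamma)$-block with $a\le a_\gamma$. In Games I and II, let $a$ be a scale of the game. In Game II, let players 1 and 2 always share their permutation. Then some relabeling and some $K\in[k_1+n,k_1+2n]$ satisfy*
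$$\mathbb E|x_{1,K}|\ge c\,\gamma\,\eta(a).$$

*Proof.* See Appendix D. ∎

## 5 Conclusion

We determined the worst-case stepsize dependence of the algorithm of [1] without joint Lipschitz continuity, for at least four players and sufficiently long epochs. Under the standing assumptions, independent reshuffling lowers the error from order $\alpha$ to order $\alpha^{3/2}$, and no oblivious rule does better. It recovers order $\alpha^2$, up to a necessary squared logarithm, exactly when $\nu\ge(\sqrt5-1)/2$.

The lower bounds concern this algorithm. They use active constraints together with epoch-end projection, and their dependence on $m$ and the graph is not optimized. The sharp orders for interior equilibria and for data-dependent orders remain open.

## Appendix

### A Proofs of Lemmas 1 and 2

*Lemma 1(a).* Let $x_i=x_i'$ and $d=\|x-x'\|>0$. For $0<h\le R$, coordinate $i$ of both points can be moved by $h$ in a common direction without leaving $\Omega_R$. The resulting difference quotients of $f_i$ are within $Lh/2$ of $g_i(x;u)$ and $g_i(x';u)$, respectively. They differ from each other by at most $2Md/h$. Hence
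$$|g_i(x;u)-g_i(x';u)|\le Lh+2Md/h.$$
Take $h=R\sqrt{d/\operatorname{diam}\Omega_R}$.

*Lemma 1(b).* Let $Q(x,x')=(F(x)-F(x'))^\top(x-x')$. A mollification of $F$ is monotone, and its Jacobian has diagonal entries at most $L$. The symmetric part of this Jacobian is thus positive semidefinite with trace at most $NL$. Integrating along segments and removing the mollification gives
$$0\le Q(x,x')\le NL\|x-x'\|^2$$
in the interior of $\Omega_R$. Direct expansion shows that
$$
\begin{aligned}
\big(F(x+h)-2F(x)+F(x-h)\big)^\top v={}&\tfrac12Q(x+h,x-h)+2Q(x,x+v)\\&-Q(x+h,x+v)-Q(x-h,x+v).
\end{aligned}
$$
Maximizing over $\|v\|=\|h\|$ bounds the second difference by $4NL\|h\|$, provided the closed ball of radius $\|h\|$ about $x$ is interior to $\Omega_R$.

Now fix $x\in\Omega_{R/2}$ and put $\Delta(h)=F(x+h)-F(x)$. For $\|h\|\le R/8$, the second-difference bound centered at $x+h$ gives $\|\Delta(h)\|\le\frac12\|\Delta(2h)\|+2NL\|h\|$. For $0<\|h\|\le R/4$, let $n$ be the largest integer with $2^n\|h\|\le R/4$. Iterating $n$ times yields
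$$\|\Delta(h)\|\le2^{1-n}\sqrt NM+2NLn\|h\|\le C\|h\|\log(e+\|h\|^{-1}).$$
For larger increments, boundedness of $F$ suffices.

*Lemma 2.* We use induction on $t$. While the estimates lie in $\Omega_{R/2}$, all sampled gradients are bounded by $M$. So $\|x_k^\ell-x_k\|\le m\sqrt NM\alpha_k$, and nonexpansiveness gives the same bound for $\|x_{k+1}-x_k\|$. Thus $\|x^{t+1}-x^t\|\le C\alpha_{\lfloor t/m\rfloor}$. By (2),
$$\|\bar y^{t+1}\|\le q\|\bar y^t\|+\sqrt N\|x^{t+1}-x^t\|,$$
which gives the stated bound. The next actions and estimates are within $R/4+C\bar\alpha\le R/2$ of $\Omega$. This closes the induction. ∎

### B Proofs of Theorem 1 and Theorem 3(a)

In both stepsize regimes, $\alpha_{k-j}\le(1+j)\alpha_k$. Once $q^k\le\alpha_k$, Lemma 2 therefore gives, for all permutations,
$$\|y_{i,k}^\ell-x_k\|\le C\alpha_k.\tag{6}$$
Fix such an epoch and write $\alpha=\alpha_k$. Let $\mathbb E_k$ denote expectation given the earlier epochs. Define $d_k\in\mathbb R^N$ by
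$$d_{i,k}=\sum_{\ell=0}^{m-1}g_i(y_{i,k}^\ell;\pi^i_{k,\ell})-mF_i(x_k).$$
Each component is used once, so (1), Assumption 2 and (6) give $\|d_k\|\le C\alpha^\nu$.

*Conditional mean under player-wise RR.* Define the frozen paths
$$\tilde x_j^\ell=x_{j,k}-\alpha\sum_{s<\ell}g_j(x_k;\pi^j_{k,s}).$$
Let $\tilde y_{ij}^\ell$ solve the estimate recursion in (2), started at $y_k$ and driven by $\tilde x_j^\ell$. By (1), Assumption 2 and (6), $|x_{j,k}^\ell-\tilde x_j^\ell|\le C\alpha^{1+\nu}$. Linearity of the recursion then gives $|y_{ij,k}^\ell-\tilde y_{ij}^\ell|\le C\alpha^{1+\nu}$.

Let $v_i^\ell$ have $i$th coordinate $x_{i,k}$ and $j$th coordinate $\tilde y_{ij}^\ell$ for $j\ne i$. Then $\|v_i^\ell-x_k\|\le C\alpha$. The Lipschitz bound in coordinate $i$ and the Hölder bound in the other coordinates give
$$|g_i(y_{i,k}^\ell;u)-g_i(v_i^\ell;u)|\le C\big(\alpha+\alpha^{\nu(1+\nu)}\big).$$
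Given the past, $v_i^\ell$ depends only on the permutations of the other players. It is therefore independent of the uniform label $\pi^i_{k,\ell}$, and
$$\mathbb E_k\,g_i(v_i^\ell;\pi^i_{k,\ell})=\mathbb E_kF_i(v_i^\ell).$$
By Lemma 1(b), the right side is within $C\alpha\log(1/\alpha)$ of $F_i(x_k)$. Hence
$$\|\mathbb E_kd_k\|\le C\rho_\nu(\alpha).\tag{7}$$

*Error recursion.* Put $e_k=x_k-x_\star$. Nonexpansiveness of the projection gives
$$\|e_{k+1}\|\le\|e_k-m\alpha(F(x_k)-F(x_\star))-\alpha d_k\|.$$
Lemma 1(b) gives $\|F(x_k)-F(x_\star)\|\le C(\|e_k\|+\alpha)\log(1/\alpha)$. Squaring, and using strong monotonicity and $2+2\nu\ge3$, we obtain
$$\|e_{k+1}\|^2\le\big(1-2m\mu\alpha+C\alpha^2\log^2(1/\alpha)\big)\|e_k\|^2-2\alpha\,e_k^\top d_k+C\alpha^3.$$
Choose $\bar\alpha$ so that $C\alpha\log^2(1/\alpha)\le m\mu/2$ and $m\mu\alpha\le1$. With $V_k=\mathbb E\|e_k\|^2$, (7) and Young's inequality yield
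$$V_{k+1}\le(1-m\mu\alpha_k)V_k+C\alpha_k\rho_\nu(\alpha_k)^2.\tag{8}$$
For arbitrary permutations, use $\|d_k\|\le C\alpha^\nu$ in place of (7). This gives (8) pathwise, with $\alpha_k^{2\nu}$ in place of $\rho_\nu(\alpha_k)^2$. Iterating from $k_\alpha$ proves Theorem 1.

For Theorem 3(a), we have $\alpha_{k+1}/\alpha_k\ge1-m\mu\alpha_k/3$. Since $\rho_\nu(\alpha)/\alpha$ decreases,
$$\rho_\nu(\alpha_{k+1})^2\ge(1-\tfrac23m\mu\alpha_k)\,\rho_\nu(\alpha_k)^2.$$
Thus (8) propagates the bound $V_k\le C'\rho_\nu(\alpha_k)^2$ whenever $C'\ge3C/(m\mu)$. Fix an epoch from which $q^k\le\alpha_k$ always holds. Since $V_k\le D^2$, we can enlarge $C'$ so that the bound holds at that epoch. ∎

### C Proof of Lemma 3

In Games I and II, the added terms cancel in the average. So $F(x)=x+F(0)$, which is strongly monotone. Every nonlinear term in $g_i$ has the form
$$d^\nu\zeta(x_i/d^\nu)\,W(x_{-i}),\qquad |W|\le6,\quad\|\nabla W\|\le C/d,$$
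with $W$ smooth and $d=a$ or $d=a^{1+\nu}$. Such a term has three properties:

- Its $x_i$-derivative is at most $1$ in absolute value, because $|\zeta'|\le1/6$.
- A change of size $t$ in $x_{-i}$ changes it by at most $Cd^\nu\min\{1,t/d\}\le Ct^\nu$.
- Its contribution to $f_i$ is $d^{2\nu}W(x_{-i})\int_0^{x_i/d^\nu}\zeta$. The gradient of this contribution is at most $C(d^\nu+d^{2\nu-1})\le C$.

The terms at scale $a$ are supported in $\{2\delta a\le|x_4|\le Ca\}$. For small $\varepsilon$, these sets are disjoint for different scales. Hence $0\le\partial_{x_i}g_i\le2$, and summing over scales at most doubles the Hölder constant. If $\mathcal A$ is infinite, then $\nu>1/2$, so the gradient bounds are summable and $f_i$ is $C^1$.

In Game III, put $J\xi=(x_2,-x_1)$. Away from the origin, the field $J\xi\log(1/\|\xi\|)$ has Jacobian
$$J\log\frac1{\|\xi\|}-\frac{(J\xi)\xi^\top}{\|\xi\|^2}.$$
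Its symmetric part has eigenvalues $\pm1/2$. By continuity, $F$ is $\frac12$-strongly monotone on $\mathbb R^N$, and each $g_i$ is increasing and $\frac32$-Lipschitz in $x_i$. On bounded sets, the cross derivatives of the integrands defining $f_1,f_2$ are dominated by $C+\big|\log|s|\big|$. Dominated convergence shows that these costs are $C^1$. The components are identical, so Lemma 1(b) with $R=2$ gives (1) for every $\nu<1$.

In all three games, $F_j(0)>0$ for $j\in\{2,3,4\}$ and $F_i(0)=0$ otherwise. Hence $x_\star=0$. ∎

### D Proof of Lemma 4

Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $a\le\varepsilon$, the epoch and the permutations. Put $S=\lceil\log^2(1/a)\rceil$. We take $a_\gamma$ small enough that $n\ge2S$ and $q^S\le a^2$. Steps 1–5 hold for every realization of the permutations.

**Step 1: the constrained players and the clock.** Suppose that players 2, 3 and 4 start an epoch at $0$. By Lemma 2, their gradients in that epoch are at least $1-6\varepsilon^\nu-C\bar\alpha$ in Games I and II. They are at least $1-1/e-C\bar\alpha$ in Game III. Both bounds are positive for small $\varepsilon,\bar\alpha$, so projection returns these players to $0$. By induction, they start every epoch at $0$.

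Consider an epoch $k\ge k_1+S$ of the block. By Lemma 2, all its estimates are within $Ca$ of $x_k$. Epochs before $k-S$ contribute $O(a^2)$ to (3).

In the block, $x_{4,k'}^\ell=-\alpha_{k'}\ell+O(a^2+a\,q^{k'-k_1})$. The decaying term also contributes $O(a^2)$ to (3) at epoch $k$. Therefore
$$y_{i4,k}^\ell=-a\big(c_{i4}(\ell)+o(1)\big).$$
By readability, a scale-$a$ gate equals $1$ at its designated step and $0$ at every other step.

In Game I, the terms at larger scales vanish because $|y_{i4,k}^\ell|\le Ca$. The terms at smaller scales contribute $o(1)a^\nu$ to $g_2,g_3$ and $o(1)\eta$ to $g_1$.

The nonlinear term of $g_1$ is at most $C\eta$ in all three games. In Game III this follows from $|y_{12}|\le Ca$ and $|y_{12}|\le\|(y_{11},y_{12})\|\le2$. Since $\sum_u\sigma_u=0$ and $a\le\eta$,
$$|x_{1,k+1}-x_{1,k}|\le Ca\big(|x_{1,k}|+\eta\big).\tag{9}$$

**Step 2: the drift inequality.** Let $k$ lie in the second half of the block. Call $k$ *regular* if $\alpha_{k-S}-\alpha_k\le\varepsilon a^{1+\nu}$. These differences are nonnegative and sum to at most $S\varepsilon a$. So at most $Sa^{-\nu}$ epochs are irregular.

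Let $\tau_k$ be the step at which player 1 uses component 1. Define an event $E_k$ as follows.

- In Game I, $\tau_k=p$, and players 2 and 3 each use component 1 at step $p$ and component 2 at step $p'$.
- In Game II, $\tau_k=p$.
- In Game III, $E_k$ is the sure event.

We claim that
$$x_{1,k+1}-x_{1,k}\ge a\Big(\frac\eta m\,\mathbb I[E_k]-C|x_{1,k}|-o(1)\eta-C\eta\,\mathbb I[k\text{ irregular}]\Big).\tag{10}$$
If $k$ is irregular or $|x_{1,k}|>\eta$, this follows from (9) after enlarging $C$.

In Steps 3–5 we may therefore assume that $k$ is regular and $|x_{1,k}|\le\eta$. Then player 1 is not affected by projection, and the $\zeta$ factors at scale $a$ equal $1$ during epoch $k$. Throughout the *window* of epochs $k-S,\dots,k$, we have $|x_1^t|\le\eta+CaS$. Note that $S(\eta+aS)=o(1)$.

**Step 3: Game I.** Put $\theta=x_{1,k}/a$. In the window, player 1's gradient is $-\sigma_u+O(\eta+aS)$. For each window epoch $k'$, it follows that
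$$x_{1,k'}^\ell/a=\theta+\mathbb I[\tau_{k'}<\ell]-\ell/m+o(1).$$

Suppose that $\tau_k\in\{p,r\}$, and put $\iota=\mathbb I[\tau_k=p]$. During the $T-1$ steps before $p$, the indicator $\mathbb I[\tau_k<\ell]$ equals $0$. During the $T-1$ steps before $p'$, it equals $\iota$. By (3)–(5), the argument of $\varphi_j$ used by player $j$ is thus within $0.01+o(1)$ of $\theta$ at step $p$. It is within the same distance of $\theta+\iota$ at step $p'$.

By regularity and Step 1, throughout the window,
$$x_{4,k'}^\ell=-\alpha_k\ell+o(1)a^{1+\nu},\qquad x_{j,k'}^\ell=-\alpha_k\ell+a^{1+\nu}\big(v_{j,k'}^\ell+o(1)\big)\quad(j=2,3).$$
Here $v_{j,k'}^\ell$ is the sum of the at most two square brackets of $\Psi_j^a$ used so far in that epoch, weighted by their coefficients $\omega_u$. In particular, $|v_{j,k'}^\ell|\le12$. For $\ell>p'$, the value $v_{j,k}^\ell$ is constant and lies within $0.02\pi+o(1)$ of
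$$Z_j=\omega_{\pi^j_{k,p}}\big(\varphi_j(\theta)+5\big)+\omega_{\pi^j_{k,p'}}\big(\varphi_j(\theta+\iota)-5\big).$$

Apply (3) at step $r\ge p'+T$. The sawtooth terms $-\alpha_kc_{1j}(r)$ and $-\alpha_kc_{14}(r)$ cancel in $z_j$. Lags $s\ge T$ cause an error of at most $24/100$. Hence
$$|z_j(y_{1,k}^r)-Z_j|\le0.02\pi+0.24+o(1)\le\tfrac13.$$
The pair $(z_2,z_3)$ is therefore within $1/2$ of $(Z_2,Z_3)$. We use this in two cases.

- If $\tau_k=r$, then $\iota=0$. The labels at steps $p$ and $p'$ are distinct, so each $Z_j$ equals $10$ or is at most $6$. The distance from $(z_2,z_3)$ to $(10,10)$ is then at most $1/2$ or at least $7/2$. Thus $\Phi^a(y_{1,k}^r)=0$.
- On $E_k$, we have $(Z_2,Z_3)=(10+2\cos\pi\theta,\,10+2\sin\pi\theta)$. The distance lies in $[3/2,5/2]$, so $\Phi^a(y_{1,k}^r)=\eta$.

Whenever $\tau_k\ne r$, player 1's coefficient at step $r$ is $-1/m$, and $\Phi^a\ge0$. For every value of $\tau_k$, therefore,
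$$-\sigma_{\pi^1_{k,r}}\Phi^a(y_{1,k}^r)\ge\frac\eta m\,\mathbb I[E_k].$$
The gate makes $\Phi^a$ vanish at all other steps. The remaining terms of $g_1$ sum over the epoch to $O(|x_{1,k}|+a)+o(1)\eta$. Since $\nu<\nu_\star$, we have $a=o(1)\eta$. This proves (10).

**Step 4: Game II.** Players 1 and 2 share their order, so in the window
$$x_{2,k'}^\ell=-a\big(\ell+\mathbb I[\tau_{k'}<\ell]+o(1)\big).$$
By (3)–(5), the quantity $y_{12,k}^r/a+c_{12}(r)+1$ is within $0.01+o(1)$ of $1$ if $\tau_k=r$. It is within the same distance of $0$ if $\tau_k=p$. The last $\chi$ factor of $g_1$ equals $0$ in the first case and $1$ in the second. The sign argument at the end of Step 3 gives (10).

**Step 5: Game III.** In the window, player 2's gradient is $1+o(1)$. Hence $y_{12,k}^\ell=-a(c_{12}(\ell)+o(1))$.

Put $\xi=(y_{11,k}^\ell,y_{12,k}^\ell)$, so that $|y_{12,k}^\ell|\le\|\xi\|\le C\eta$. The quantity $|y_{12,k}^\ell\log(a/\|\xi\|)|$ is at most $a$ if $\|\xi\|\le a$. Otherwise it is at most $Ca\log\log(1/a)$. In both cases it is $o(1)\eta$, so
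$$y_{12,k}^\ell\log\frac1{\|\xi\|}=-\eta\big(c_{12}(\ell)+o(1)\big).$$
Summing over $\ell$ and using (5) gives (10).

**Step 6: averaging over labels.** Relabeling a player's components amounts to composing all of its permutations with one bijection of $[m]$. Choose these bijections uniformly, independently of one another and of the rule. In Game II, use the same bijection for players 1 and 2.

In any single epoch, the composed permutations are then uniform. In Game I they are also independent across players. Thus $\Pr(E_k)\ge m^{-5}$ in all three games.

Let $B$ be the maximum of $\mathbb E|x_{1,K}|$ over $K\in[k_1+n,k_1+2n]$, where the expectation includes the random labels. Fix $\varepsilon$ so small that the preceding estimates hold and the $o(1)$ term in (10) is at most $m^{-6}/2$. Summing (10) over the second half of the block and taking expectations gives
$$2B\ge na\Big(\frac{\eta}{2m^6}-CB\Big)-C\eta\,Sa^{1-\nu}.$$
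We have $\gamma\le na\le2$. Decrease $a_\gamma$ so that $CSa^{1-\nu}\le\gamma/(4m^6)$. Then $B\ge c\gamma\eta$. At the maximizing $K$, at least one relabeling attains the average. ∎

### E Proofs of Theorem 2 and Theorem 3(b)

Decrease $\bar\alpha$ so that it is at most the threshold $a_\gamma$ for $\gamma=1$. Use Game I if $\nu<\nu_\star$ and Game III otherwise. In both cases $\eta=\rho_\nu(a)$.

*Theorem 2.* Take $a=\alpha$. An $(\alpha,1)$-block starts at every epoch, and there are finitely many relabelings. By Lemma 4, one relabeling satisfies $\mathbb E|x_{1,K}|\ge c\rho_\nu(\alpha)$ for infinitely many $K$. Jensen's inequality proves the bound in (a).

Relabeling does not change the law of player-wise RR. For $\nu>1/2$, Game I with infinite $\mathcal A\subset(0,\bar\alpha]$, or Game III, therefore gives the single-game assertion.

For (b), assume $P>0$ and condition on the event that players 1 and 2 always share their permutation. The conditional law is again an oblivious rule. Apply the same argument to Game II and multiply by $P$.

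*Theorem 3(b).* If $\alpha_k\downarrow a>0$, there are arbitrarily late $(a,1)$-blocks. The preceding argument then gives a game whose error does not tend to zero.

Assume now that $\alpha_k\to0$. Put $b_s=(1+\varepsilon)^{-s}$, and let $n_s$ count the epochs with $\alpha_k\in[b_s,(1+\varepsilon)b_s)$. There are two cases.

*Case 1: $\limsup_sn_sb_s>0$.* For some $\gamma\in(0,1]$, infinitely many scales $b_s$ have a $(b_s,\gamma)$-block. Select an infinite subsequence $\mathcal A$ of these scales, all at most $a_\gamma$ and with consecutive ratios at most $\varepsilon$. For each $a\in\mathcal A$, Lemma 4 gives a relabeling and an epoch $K\ge\gamma/a$ with
$$\mathbb E|x_{1,K}|\ge c\gamma\rho_\nu(a)\ge c\gamma\rho_\nu(\gamma/K)\ge c\gamma^2\rho_\nu(1/K).$$
For $\nu=1/2$, use the single-scale Game I for each $a$. For $\nu>1/2$, use Game I with the whole set $\mathcal A$, or Game III. One relabeling then works for infinitely many $a$. Jensen's inequality gives the claim.

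*Case 2: $n_sb_s\to0$.* Then $\sum_{s'\le s}n_{s'}=o(1/b_s)$, so $k\alpha_k\to0$. Take $f_i(x;u)=x_i^2/2$, $\Omega=[-1,1]^N$, $x_0=(1,0,\dots,0)$ and $\bar y^0=0$. Only the first coordinate and its estimates move.

We show by induction that $\|\bar y^t\|\le x_1^t$. If this holds at time $t$, then $0\le y_{11}^t\le2x_1^t$. With $\alpha$ the current stepsize, it follows that
$$(1-2\alpha)x_1^t\le x_1^{t+1}\le x_1^t,\qquad\|\bar y^{t+1}\|\le(q+2\sqrt N\alpha)\,x_1^t\le x_1^{t+1},$$
provided $\bar\alpha\le(1-q)/(2\sqrt N+2)$. Since $\sum_{k<K}\alpha_k=o(\log K)$,
$$x_{1,K}\ge\prod_{k<K}(1-2\alpha_k)^m=K^{-o(1)}\qquad(K\to\infty).$$
This exceeds $\rho_\nu(1/K)$ for all large $K$. ∎

## References

[1] J. Hu, C. Sun, B. Chen, J. Wang, and Z. Wang, "Random reshuffling-based distributed Nash equilibrium seeking," arXiv:2604.02858, 2026.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Automatic Control*, 2017.

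[3] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Trans. Automatic Control*, 2020.

[4] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking under partial-decision information," *Automatica*, 2022.

[5] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[6] K. Emmanouilidis, R. Vidal, and N. Loizou, "Stochastic extragradient with random reshuffling: Improved convergence for variational inequalities," *AISTATS*, 2024.

[7] K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, and R. Vidal, "Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD," arXiv:2604.10373, 2026.

[8] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *COLT*, 2020.

[9] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," *ICML*, 2020.

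[10] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

[11] J. Li, "Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions," arXiv:2609.04578, 2026.

[12] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[13] H. M. Reimann, "Ordinary differential equations and quasiconformal mappings," *Inventiones Mathematicae*, vol. 33, 1976.

[14] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," *NeurIPS*, 2022.
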